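# Convergence of the Iterates in Mirror Descent with Uncoordinated Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic mirror descent on a convex function in finite dimension when each block of variables has its own step sizes. The step sizes may depend on the past and their ratios may oscillate forever. They are required to stay within a constant factor of a common nonincreasing, non-summable sequence $\alpha_k$. Suppose each block's step sizes are nonincreasing, the objective is Lipschitz and attains its minimum, and the mirror maps are strongly convex with Lipschitz gradients. We prove that the iterates converge almost surely to an optimizer if $\sum_k\alpha_k/\sqrt k<\infty$. For regularly decaying $\alpha_k$ this condition is necessary, so square summability is not enough. For smooth unconstrained problems with arbitrary well-conditioned preconditioners chosen from the past, the exact condition is $\sum_k\alpha_k^{3/2}<\infty$. Both results rest on a length bound for approximate projections onto nested convex sets, which takes the place of Fejér monotonicity.

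## I. Introduction

Mirror descent (MD) [1], [2] is usually analyzed through its function values. Doan, Bose, Nguyen and Beck [3] studied the convergence of the iterates themselves, for nonsmooth convex objectives and step sizes that are square summable but not summable. One of their motivations is learning in games. Players who run MD in a game with a convex potential jointly run centralized MD on that potential, and one wants their strategies to settle at an equilibrium. They also ask for an extension to additive noise.

This reduction requires all players to use the same step sizes, up to fixed factors. Independent learners have no reason to do so. Heterogeneous step sizes were considered for routing games in [4], [5], where the conclusions concern the potential and the set of equilibria.

The difficulty with the iterates is structural. The argument in [3], and its stochastic counterpart based on [6], show that the divergence from each optimizer to the iterate is almost decreasing. When the ratios of the step sizes change, so does the relevant divergence. The theory of variable metric Fejér monotonicity [7], [8] allows this only if the relative increases of the metric are summable, which excludes persistent oscillation. Arguments based on the Kurdyka–Łojasiewicz inequality [9], [10] tolerate changes of metric. However, convex functions need not satisfy that inequality [11], and several standard descent methods fail to converge on them [12].

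We take a different route. Manselli and Pucci [13] proved that bounded steepest descent curves of quasiconvex functions have finite length. This extends to self-contracted curves and sequences [14], and to any fixed norm on a finite-dimensional space [15]. Our Theorem 1 gives a length bound when each step is a projection only up to a constant factor, so that no norm is fixed. It also allows additive errors, which may move the iterate back to a higher level set. From it we obtain two convergence theorems. In both, the step sizes are within a constant factor of a nonincreasing, non-summable sequence $\alpha_k$, and the noise is a martingale difference with bounded variance.

- If each player's step sizes are nonincreasing, the iterates converge when $\sum_k\alpha_k/\sqrt k<\infty$ (Theorem 2). Constraints and nonsmooth Lipschitz objectives are allowed. The mirror maps must be strongly convex with Lipschitz gradients on the strategy sets.
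- If the problem is smooth and unconstrained, stochastic gradient steps may be rescaled by any well-conditioned matrices chosen from the past. The iterates then converge when $\sum_k\alpha_k^{3/2}<\infty$ (Theorem 3).

Theorem 4 shows, with two players in the plane, that the second condition is necessary. It shows the same for the first condition when $\sqrt k\,\alpha_k$ is nonincreasing and $k\alpha_k$ is nondecreasing.

## II. Approximate Projections onto Nested Convex Sets

Let $\mathbb H$ be a real Hilbert space of finite dimension $d$. Call a family of sets *nested* if, of any two members, one contains the other. The members may be listed in any order.

**Theorem 1.** *Suppose*

- *$K_0,\dots,K_{T-1}\subset\mathbb H$ are nonempty, closed, convex and nested, and*
- *the points $x_0,\dots,x_T$ and the numbers $A\ge1$, $e_k\ge0$ satisfy*
$$\operatorname{dist}(x_{k+1},K_k)\le e_k,\qquad \|x_{k+1}-x_k\|\le A\operatorname{dist}(x_k,K_k)+e_k. \tag{1}$$

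*Then, with a constant $C$ that depends only on $d$ and $A$,*
$$\sum_{k<T}\|x_{k+1}-x_k\|\le C\Big[\operatorname{dist}\Big(x_0,\bigcap_kK_k\Big)+\sum_{k<T}e_k\Big].$$

A single step of the form (1) can multiply the distance to a point of $\bigcap_k K_k$ by a constant. The theorem says that these factors do not compound.

### A. Proof of Theorem 1

We first pass to a formulation that is preserved by orthogonal projections. Put $c=1/A$ and $\ell_k=\|x_{k+1}-x_k\|$. Write $e[j,k]$ for the sum of the $e_i$ with $i$ between $j$ and $k$, both included, in either order. Put $E=\sum_ke_k$.

A *path* consists of points $x_0,\dots,x_T$ and, for each step $0\le k<T$, a vector $\|n_k\|\le1$, a level $\lambda_k\in\mathbb R$ and an error $e_k\ge0$, such that
$$\langle n_k,x_{j+1}-x_k\rangle\ge c\,\ell_k-e[j,k]\qquad\text{whenever }\lambda_j\le\lambda_k. \tag{2}$$
Consecutive steps of a path form a path, and paths can be translated and dilated. For $\delta\ge0$, a point $z$ is a *$\delta$-anchor* of a path if
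$$\langle n_k,z-x_k\rangle\ge c\,\ell_k-\delta\qquad\text{for all of its steps }k.$$
We will prove that every path for which $x_0$ is a $\delta$-anchor satisfies
$$\sum_k\ell_k\le C(d,c)\,(\delta+E). \tag{3}$$

This implies the theorem. Let $n_k$ be the unit vector from $x_k$ toward its projection on $K_k$, with $n_k=0$ if $x_k\in K_k$. Then $\langle n_k,z-x_k\rangle\ge\operatorname{dist}(x_k,K_k)\ge c\,\ell_k-e_k$ for all $z\in K_k$. Choose levels such that $\lambda_j\le\lambda_k$ exactly when $K_j\subset K_k$. Then (2) holds once the errors are doubled, and $x_0$ is an anchor with $\delta=\operatorname{dist}(x_0,\bigcap_kK_k)+\max_ke_k$.

We prove (3) by induction on $d$. The case $d=0$ is trivial, so assume (3) in dimension $d-1$. We first show that, for some $C_1=C_1(d,c)\ge1$,
$$\max_k\|x_k-x_0\|\le C_1(\delta+E)\qquad\text{whenever }x_0\text{ is a }\delta\text{-anchor}, \tag{4}$$
and then deduce (3) from (4).

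**• *Bad sequences and their cones.*** Suppose (4) fails. After normalization there is a *bad sequence*, meaning a sequence of paths in which $x_0=0$ is a $\delta$-anchor, $\max_k\|x_k\|=1$, and $\delta+E\to0$. We suppress the index of this sequence, and all limits below refer to it. The *cone* of a bad sequence is
$$\{v\in\mathbb H:\ \liminf\ \min_k\,\langle n_k,v\rangle\ge0\}.$$
It is a closed convex cone. Passing to a subsequence, or to subpaths, can only enlarge it.

**• *No such cone contains a line.*** Suppose the cone contains $\pm v$ with $\|v\|=1$. Then $\varepsilon:=\max_k|\langle n_k,v\rangle|\to0$. Let $\pi$ be the orthogonal projection onto $v^\perp$. The points $\pi x_k$ and vectors $\pi n_k$ satisfy (2) with errors $e_k+\varepsilon\ell_k$, and the origin is a $(\delta+\varepsilon)$-anchor for them. Put $\ell=\sum_k\ell_k\ge1$. Using (2) with $j=k$, and then the induction hypothesis, we get
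$$c\,\ell\le\sum_k\|\pi(x_{k+1}-x_k)\|+E+\varepsilon\ell\le\big(C(d-1,c)+1\big)(\delta+\varepsilon+E+\varepsilon\ell).$$
The right side is $o(\ell)$, a contradiction.

**• *A maximal cone.*** Consider a totally ordered family of cones of bad sequences, and a sequence $v_1,v_2,\dots$ dense in its union. For each $i$, one of these cones contains $v_1,\dots,v_i$. From the corresponding bad sequence pick a path with $\delta+E\le1/i$ and $\langle n_k,v_l\rangle\ge-1/i$ for all $k$ and all $l\le i$. The chosen paths form a bad sequence whose cone contains the whole union. By Zorn's lemma, we may therefore fix a bad sequence whose cone $\mathcal C$ is maximal.

Maximality has the following consequence.

$(*)$ *Along a subsequence, let $a<b$ be indices with $x_a\ne x_b$. Suppose both points are $\delta'$-anchors of the subpath from $x_a$ to $x_b$, and $\delta'+e[a,b-1]=o(\|x_b-x_a\|)$. If $(x_b-x_a)/\|x_b-x_a\|\to u$, then $u\in\mathcal C$.*

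To see this, choose $\rho>0$ with $\delta'+e[a,b-1]=o(\rho)$ and $\rho=o(\|x_b-x_a\|)$. Follow the path from $x_a$ until it first leaves the ball of radius $\rho$ about $x_a$. After normalization these subpaths form a bad sequence. Their steps satisfy $\langle n_k,x_b-x_a\rangle\ge-\delta'-\rho$, so their cone contains both $\mathcal C$ and $u$. By maximality it equals $\mathcal C$.

**• *Every limit point of the paths lies in $\mathcal C$.*** Suppose $x_b\to v\notin\mathcal C$ along a subsequence, for some indices $b$. Since $\mathcal C$ contains no line, there is a vector $q$ with $\langle q,v\rangle=2$ and $\langle q,u\rangle<0$ for all $u\in\mathcal C\setminus\{0\}$.

Put $k_0=-1$. Let $k_i$ minimize $\lambda_k$ over $k_{i-1}<k<b$, and continue until $k_i=b-1$. The steps $k_{i-1}<k\le k_i$ form the $i$th block, whose displacement is $\Delta_i=x_{k_i+1}-x_{k_{i-1}+1}$. On this block $\lambda_k\ge\lambda_{k_i}$, and also $\lambda_k\ge\lambda_{k_{i-1}}$ if $i\ge2$. By (2), both endpoints of the block are $\delta_i$-anchors of it, where
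$$\delta_1=\delta+e[0,k_1],\qquad \delta_i=e[k_{i-1},k_i]\quad(i\ge2).$$
We have $\sum_i\delta_i\le\delta+2E$, and eventually $\sum_i\langle q,\Delta_i\rangle\ge1$. Hence some block satisfies
$$\langle q,\Delta_i\rangle>0\qquad\text{and}\qquad\delta_i\le(\delta+2E)\langle q,\Delta_i\rangle .$$
Applying $(*)$ to these blocks gives a unit vector $u\in\mathcal C$ with $\langle q,u\rangle\ge0$. This contradicts the choice of $q$.

**• *Proof of (4).*** The preceding step and compactness of the unit ball give $\min_{j,k}\langle n_k,x_j\rangle\ge-o(1)$. Since the origin is a $\delta$-anchor,
$$\langle n_k,x_j-x_k\rangle\ge c\,\ell_k-\delta''\quad\text{for all }j,k,\qquad\text{where }\delta''\to0.$$
Thus every point of the path is a $\delta''$-anchor. Taking $j=k$ shows that $\max_k\ell_k\to0$.

Choose $b$ with $\|x_b\|=1$, and pass to a subsequence with $x_b\to v\in\mathcal C$. Choose $\rho\to0$ with $\delta''+E=o(\rho)$. Let $a$ be the last index before $b$ with $\|x_a-x_b\|\ge\rho$. The normalized subpaths from $x_a$ to $x_b$ form a bad sequence. Before normalization, all their points tend to $v$, and their steps satisfy $\langle n_k,-x_k\rangle\ge-\delta$. Their cone therefore contains $-v$ as well as $v$. This is impossible, and (4) follows.

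**• *An inequality for all later points.*** We claim that, with $C_2=1+2C_1$,
$$\langle n_k,x_t-x_k\rangle\ge c\,\ell_k-C_2\,e[k,t-1]\qquad\text{for all }t>k. \tag{5}$$
Let $j$ be the last index in $[k,t-1]$ with $\lambda_j\le\lambda_k$. The steps $j+1,\dots,t-1$ have levels above $\lambda_j$, so $x_{j+1}$ is an $e[k,t-1]$-anchor for them. By (4), $\|x_t-x_{j+1}\|\le2C_1e[k,t-1]$. Together with (2), this gives (5).

**• *Later points lie in a pointed cone.*** For exact steepest descent, this is the key property in [13], [14]. Here we derive it from (4). Put $B=4C_1(3+C_2)$ and $\theta=B^{-d-1}/4$. Fix $s$, and call $t>s$ *clean* if $x_t\neq x_s$ and $e[s,t-1]\le\theta\|x_t-x_s\|$. We claim that the convex hull of the unit vectors from $x_s$ toward clean points is at distance at least $\theta$ from the origin.

Otherwise, Carathéodory's theorem gives at most $d+1$ clean indices $t_1<t_2<\cdots$ and convex weights $w_l$ with $\|\sum_lw_lu_l\|<\theta$. Here $r_l=\|x_{t_l}-x_s\|$ and $u_l=(x_{t_l}-x_s)/r_l$. Let $i$ be the first index with $w_i>\theta B^i$. It exists because $\sum_{l\le d+1}\theta B^l<1$. Then
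$$\Big\|\sum_{l\ge i}w_lu_l\Big\|\le3\theta B^{i-1},\qquad S:=\sum_{l\ge i}\frac{w_l}{r_l}\ge\frac{\theta B^i}{r_i}.$$
For $s\le k<t_i$, multiply (5) at $t=t_l$ by $w_l/r_l$ and sum over $l\ge i$. This yields
$$\langle n_k,x_s-x_k\rangle\ge c\,\ell_k-\frac{3\theta B^{i-1}+C_2\theta}{S}\ge c\,\ell_k-\frac{r_i}{4C_1}.$$
Now (4), applied to the subpath from $x_s$ to $x_{t_i}$, gives $r_i\le r_i/4+C_1\theta r_i\le r_i/2$. This contradiction proves the claim.

**• *Deduction of (3).*** Fix a finite $\theta/2$-net of the unit sphere. By the claim, for each $s$ there is a vector $q_s$ in the net such that $\langle q_s,x_t-x_s\rangle\ge\frac\theta2\|x_t-x_s\|$ for all clean $t$. Every other $t>s$ satisfies $\|x_t-x_s\|\le e[s,t-1]/\theta$. Also, (5) gives $\|x_t-x_s\|\ge c\,\ell_s-C_2e[s,t-1]$. Hence, for some $C_3=C_3(d,c)$,
$$\langle q_s,x_t-x_s\rangle\ge\tfrac{\theta c}2\,\ell_s-C_3\,e[s,t-1]\qquad\text{for all }t>s.$$
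Fix $q$ in the net. Apply this inequality to every $s$ with $q_s=q$, taking $t$ to be the next such index, or $T$ if there is none. The left sides telescope, so (4) gives
$$\tfrac{\theta c}{2}\sum_{s:\,q_s=q}\ell_s\le2C_1(\delta+E)+C_3E.$$
Summing over the net proves (3), and hence Theorem 1. ∎

**Remark 1.** A proximal step for a closed convex function $f$, in any Euclidean metric, is the projection in that metric onto $\{f\le f(x_{k+1})\}$. If $f$ has a minimizer, Theorem 1 therefore shows that variable metric proximal iterates have finite length whenever the metrics have bounded condition numbers. No relation between successive metrics is needed.

## III. Mirror Descent with Nonincreasing Step Sizes

Consider $N$ players. Player $i$ chooses $x^i$ in a closed convex subset $\mathbb X^i$ of a finite-dimensional Hilbert space. Let $\mathbb H$ and $\mathbb X$ be the products of these spaces and sets. Let $f:\mathbb X\to\mathbb R$ be convex, with a nonempty set $\mathbb X^*$ of minimizers. Player $i$ has a differentiable mirror map $\psi^i$ with Bregman divergence
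$$D^i(z,x)=\psi^i(z)-\psi^i(x)-\langle\nabla\psi^i(x),z-x\rangle .$$
From a fixed $x_1\in\mathbb X$, the players update simultaneously by
$$x^i_{k+1}=\operatorname*{argmin}_{z\in\mathbb X^i}\Big\{\langle g^i_k+\xi^i_k,z\rangle+\frac1{\alpha^i_k}D^i(z,x_k^i)\Big\},\qquad g_k\in\partial f(x_k). \tag{6}$$
We work with a filtration $(\mathcal F_k)$ for which $x_k$, $g_k$ and the step sizes $\alpha_k^i$ are $\mathcal F_k$-measurable. The noise $\xi_k$ is $\mathcal F_{k+1}$-measurable, with
$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\sigma^2. \tag{7}$$
In the rest of the paper, $(\alpha_k)_{k\ge1}$ is a deterministic, positive, nonincreasing sequence with $\sum_k\alpha_k=\infty$.

**Theorem 2.** *Suppose*

- *$f$ is $L$-Lipschitz on $\mathbb X$ and $\|g_k\|\le L$,*
- *$\frac\mu2\|z-x\|^2\le D^i(z,x)\le\frac\nu2\|z-x\|^2$ on $\mathbb X^i$, for some $0<\mu\le\nu$,*
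- *each $\alpha_k^i$ is nonincreasing in $k$, and $\alpha_k/\kappa\le\alpha_k^i\le\kappa\alpha_k$ for a constant $\kappa$, and*
- *$\sum_k\alpha_k/\sqrt k<\infty$.*

*Then the iterates of (6) converge almost surely to a point $x_\infty\in\mathbb X^*$. Moreover, for every $k$,*
$$\mathbb E\|x_k-x_\infty\|\le C\Big[\mathbb E\operatorname{dist}(x_k,\mathbb X^*)+\sum_{l\ge k}\frac{\alpha_l}{\sqrt{l-k+1}}\Big], \tag{8}$$
*where $C$ depends only on $\dim\mathbb H,N,\kappa,\mu,\nu,L,\sigma$.*

The last assumption holds for $\alpha_k=k^{-p}$ with any $1/2<p\le1$. The sum in (8) is then $O(k^{1/2-p})$, so a rate for the distance to $\mathbb X^*$ yields a rate for the iterates.

The second assumption holds for strongly convex mirror maps with Lipschitz gradients. It covers the projected subgradient method, and the entropy on compact convex subsets of the open simplex. It excludes the entropy on the full simplex.

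### A. Proof of Theorem 2

We cut the trajectory into pieces that satisfy (1) for sublevel sets of $f$. Below, $c$ and $C$ denote positive constants that depend only on the parameters listed in the theorem.

**• *Epochs.*** For $j\in\mathbb Z$, let epoch $j$ consist of the indices $k$ with $2^{-j-1}<\alpha_k\le2^{-j}$. Empty epochs are ignored. Let $\varepsilon_j^2$ be the sum of $\alpha_k^2$ over epoch $j$. If $m_j$ is its last index, then $\varepsilon_j\le2^{-j}\sqrt{m_j}\le2^{-j}\sum_{k\le m_j}k^{-1/2}$. Exchanging the order of summation gives
$$\sum_j\varepsilon_j\le4\sum_k\alpha_k/\sqrt k<\infty. \tag{9}$$

**• *An inequality within one epoch.*** Write $\hat g_k=g_k+\xi_k$. The standard one-step estimate for MD [2], [3] states that, for $z\in\mathbb X$,
$$D^i(z^i,x^i_{k+1})\le D^i(z^i,x^i_k)-\alpha_k^i\langle\hat g_k^i,x_k^i-z^i\rangle+\frac{(\alpha_k^i)^2}{2\mu}\|\hat g_k^i\|^2 .$$
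In epoch $j$, multiply it by $w_k^i=\prod_{l\ne i}(2^j\alpha_k^l)$. These weights are nonincreasing in $k$ and lie between two positive constants. The product $\gamma_k=w_k^i\alpha_k^i$ does not depend on $i$, is $\mathcal F_k$-measurable, and satisfies $c\alpha_k\le\gamma_k\le C\alpha_k$. Sum over $i$ and over a range $r\le k<t$ inside the epoch. Convexity of $f$ gives
$$c\|x_t-z\|^2+\sum_{k=r}^{t-1}\gamma_k[f(x_k)-f(z)]\le C\|x_r-z\|^2+\Big|\sum_{k=r}^{t-1}\gamma_k\langle\xi_k,x_k-z\rangle\Big|+C\sum_{k=r}^{t-1}\alpha_k^2\|\hat g_k\|^2. \tag{10}$$

**• *Legs.*** Write $\varepsilon=\varepsilon_j$. Divide epoch $j$ into consecutive *legs* $[s,t)$. A leg starting at $s$ ends at the first $t$ with $\|x_t-x_s\|\ge\varepsilon$, or at $t=m_j+1$ if that comes earlier. These endpoints are stopping times. For each leg define
$$M=\max_{s\le r<t}\Big\|\sum_{k=r}^{t-1}\gamma_k\xi_k\Big\|,\qquad M'=\max_{s\le r<t}\Big|\sum_{k=r}^{t-1}\gamma_k\langle\xi_k,x_k-x_s\rangle\Big|,\qquad Q=\sum_{k=s}^{t-1}\alpha_k^2\|\hat g_k\|^2,$$
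and put $b=(M'+\varepsilon M+M^2+Q)^{1/2}$. The noise term in (10) is at most $M'+M(\varepsilon+\|x_r-z\|)$. Hence, simultaneously for all $z\in\mathbb X$ and $s\le r<t$,
$$c\|x_t-z\|^2+\sum_{k=r}^{t-1}\gamma_k[f(x_k)-f(z)]\le C\big(\|x_r-z\|^2+b^2\big). \tag{11}$$

**• *Each leg is an approximate projection.*** Let $r^*$ minimize $f(x_r)$ over $s\le r<t$, and put $K=\{z\in\mathbb X:f(z)\le f(x_{r^*})\}$. For $z\in K$, the sum in (11) is nonnegative. Apply (11) first with $r=r^*$ and $z=x_{r^*}$. Then apply it with $r=s$ and $z$ the projection of $x_s$ on $K$. We obtain
$$\operatorname{dist}(x_t,K)\le Cb,\qquad\|x_t-x_s\|\le C\operatorname{dist}(x_s,K)+Cb .$$
The sets $K$ of different legs are nested and contain $\mathbb X^*$. Let $\Lambda$ be the sum of $\|x_t-x_s\|$ over all legs up to the end of some epoch. Theorem 1, applied to each sample path, gives
$$\Lambda\le C\Big[\operatorname{dist}(x_1,\mathbb X^*)+\sum_{\text{these legs}}b\Big]. \tag{12}$$

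**• *An upper bound on the errors.*** For $0<\eta\le1$ and $u\ge0$, both $\sqrt u$ and $u$ are at most $\eta+\eta^{-3}u^2$. Therefore
$$b\le4\eta\varepsilon+2\eta^{-3}Z,\qquad Z:=\frac{M'^2}{\varepsilon^3}+\frac{M^2+Q}{\varepsilon}. \tag{13}$$
Apply Doob's $L^2$ inequality on each leg, using $\|x_k-x_s\|<\varepsilon$, and sum over the legs of the epoch. This gives
$$\mathbb E\sum M^2\le C\varepsilon^2,\qquad\mathbb E\sum M'^2\le C\varepsilon^4.$$
Also $\mathbb E\sum Q\le C\varepsilon^2$. Summing over the epochs, we get $\mathbb E\sum_{\text{all legs}}Z\le C\sum_j\varepsilon_j$.

Every leg except the last one of its epoch has $\varepsilon\le\|x_t-x_s\|$. So the sum of $\varepsilon$ over the legs in (12) is at most $\Lambda+\sum_j\varepsilon_j$. Insert (13) in (12), and fix $\eta$ small enough to absorb $\Lambda$ on the left. Then
$$\Lambda\le C\Big[\operatorname{dist}(x_1,\mathbb X^*)+\sum_j\varepsilon_j+\sum_{\text{all legs}}Z\Big]. \tag{14}$$
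The right side has finite expectation and does not depend on the number of epochs. Thus the endpoints of the legs almost surely form a sequence of finite length. Every iterate is within $\varepsilon_j\to0$ of the start of its leg, so $x_k$ converges to some $x_\infty\in\mathbb X$. By (13), we also have
$$\sum_{\text{all legs}}(\varepsilon+b)<\infty\quad\text{almost surely}. \tag{15}$$
Inequalities (9) and (14) give (8) for $k=1$. Starting the same argument at time $k$ gives the general case.

**• *Optimality of the limit.*** Fix a convergent sample path on which (15) holds, and fix $x^*\in\mathbb X^*$. Suppose $f(x_\infty)-f(x^*)=2\Delta>0$. For each leg put $\tau=(2L/\Delta)(\varepsilon+b)$ and $z=x_s+\tau(x^*-x_s)$. On all sufficiently late legs, $\tau\le1$ and
$$f(x_k)-f(z)\ge\tau\Delta-L\varepsilon\ge\tau\Delta/2\qquad(s\le k<t).$$
Now (11) with $r=s$ gives $\sum_{k=s}^{t-1}\gamma_k\le C'(\varepsilon+b)$, where $C'$ depends on the sample path but not on the leg. By (15), $\sum_k\alpha_k<\infty$, a contradiction. ∎

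## IV. Arbitrary Adaptive Step Sizes

For smooth unconstrained problems, the individual step sizes need not be monotone. Consider
$$x_{k+1}=x_k-\alpha_kH_k\big(\nabla f(x_k)+\xi_k\big), \tag{16}$$
where $H_k$ is an $\mathcal F_k$-measurable linear map and the noise satisfies (7). Block-scalar $H_k$ give (6) with Euclidean mirror maps and $\mathbb X=\mathbb H$. Other choices give clipped coordinatewise adaptive methods and safeguarded quasi-Newton methods, provided $H_k$ is fixed before $\xi_k$ is drawn.

**Theorem 3.** *Suppose*

- *$f:\mathbb H\to\mathbb R$ is convex, has a minimizer, and has an $L$-Lipschitz gradient,*
- *$\|H_k\|\le\kappa$ and $\langle v,H_kv\rangle\ge\|v\|^2/\kappa$ for all $v$ and $k$, and*
- *$\sum_k\alpha_k^{3/2}<\infty$.*

*Then the iterates of (16) converge almost surely to a minimizer of $f$.*

### A. Proof of Theorem 3

Put $\tau=1/(32\kappa^3L)$. Discard finitely many indices so that $\alpha_k\le\tau$. Divide the rest into consecutive intervals $[s,t)$ on which $\tau\le\sum\alpha_k\le2\tau$.

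**• *Each interval is an approximate projection.*** For one interval, write
$$g=\nabla f(x_s),\quad\bar H=\sum_{k=s}^{t-1}\alpha_kH_k,\quad R=\max_{s\le r\le t}\|x_r-x_s\|,\quad M=\max_{s\le r<t}\Big\|\sum_{k=s}^{r}\alpha_kH_k\xi_k\Big\|.$$
From (16), $R\le2\tau\kappa(\|g\|+LR)+M$, so $R\le4\tau\kappa\|g\|+2M$. Consequently
$$\|x_t-x_s+\bar Hg\|\le2\tau\kappa LR+M\le8\tau^2\kappa^2L\|g\|+2M.$$
Choose $y$ with $\|x_t-y\|\le2M$ and $\|y-x_s+\bar Hg\|\le8\tau^2\kappa^2L\|g\|$. Then $\|y-x_s\|\le4\tau\kappa\|g\|$, and smoothness gives
$$f(y)\le f(x_s)-\Big(\frac\tau\kappa-16\tau^2\kappa^2L\Big)\|g\|^2=f(x_s)-\frac{\tau}{2\kappa}\|g\|^2.$$
Let $K=\{f\le f(y)\}$. By convexity,
$$\|y-x_s\|\ge\operatorname{dist}(x_s,K)\ge\frac\tau{2\kappa}\|g\|. \tag{17}$$
Thus the move from $x_s$ to $x_t$ satisfies (1) with $A=8\kappa^2$ and error $2M$.

**• *The errors are summable.*** Doob's inequality gives $\mathbb EM\le2\kappa\sigma\sqrt{2\tau\alpha_s}$. The quantity $\tau\sqrt{\alpha_s}$ is at most the sum of $\alpha_k^{3/2}$ over the preceding interval. Hence $\sum M<\infty$ almost surely, and Theorem 1 gives $\sum\|x_t-x_s\|<\infty$. By (17), $g\to0$, and so $R\to0$. The whole sequence therefore converges to a zero of $\nabla f$. ∎

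## V. Counterexamples

If $\sum_k\alpha_k^2=\infty$, convergence already fails for $f=0$ on the real line with independent random signs as noise. It remains to consider square summable sequences.

**Theorem 4.** *Suppose $\sum_k\alpha_k^2<\infty$. Consider two players with $\mathbb X^i=\mathbb R$, Euclidean mirror maps and $\kappa=2$.*

*(a) Suppose $\sqrt k\,\alpha_k$ is nonincreasing, $k\alpha_k$ is nondecreasing, and $\sum_k\alpha_k/\sqrt k=\infty$. Then there is an instance satisfying the other assumptions of Theorem 2 whose iterates are almost surely unbounded. Its step sizes are deterministic, and its noise is bounded with a variance that depends on the past.*

*(b) Suppose $\sum_k\alpha_k^{3/2}=\infty$. Then there is an instance satisfying the other assumptions of Theorem 3 whose iterates are unbounded with positive probability. Its objective is quadratic, and its noise is bounded and i.i.d.*

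For example, part (a) applies to $\alpha_k=1/(\sqrt k\log(k+8))$. Part (b) applies to $\alpha_k=k^{-p}$ with $1/2<p\le2/3$.

### A. Proof of Theorem 4

In both parts we start at the origin and take $f(x)=\varphi(x^1+x^2)$. Both players receive the same scalar noise $\xi_k$. Write $y_k=x_k^1+x_k^2$ and $v_k=x_k^1-x_k^2$. Denote the two step sizes by $\alpha_k^{(1)},\alpha_k^{(2)}$, and their sum by $\gamma_k$. Then
$$y_{k+1}=y_k-\gamma_k(\varphi'(y_k)+\xi_k),\qquad v_{k+1}-v_k=\frac{\alpha_k^{(1)}-\alpha_k^{(2)}}{\gamma_k}\,(y_{k+1}-y_k). \tag{18}$$
Let $\zeta_k$ be independent uniform random signs.

**• *The instance for (a).*** Put $b_k=\sqrt k\,\alpha_k$, $a_j=b_{4^j}$ and $u_j=2^{-j}a_j$. The assumptions give
$$a_j/2\le a_{j+1}\le a_j,\qquad a_j\to0,\qquad\sum_ja_j=\infty.$$
Let $\varphi$ be a convex function whose left derivative $\varphi'$ equals $-2$ on $(-\infty,0]$, equals $2^{-j}$ on $(a_{j+1},a_j]$, and equals $1$ on $(a_0,\infty)$. It is Lipschitz and is minimized at $0$.

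Round $j$ has a first phase $4^j\le k<2\cdot4^j$ and a second phase $2\cdot4^j\le k<4^{j+1}$. Player 1 uses the step size $2^{-j}b_k$ throughout the round. Player 2 uses the same step size in the first phase and half of it in the second. Both sequences are nonincreasing and within a factor $2$ of $\alpha_k$. In round $j$ we have $u_j/2\le\gamma_k\le2u_j$.

Set $\xi_k=\zeta_k$, with one exception: once $y_k\le0$ in a second phase, the noise is zero for the rest of that phase.

**• *The drift of $v_k$.*** A visit to $(-\infty,0]$ caused by a step of round $j$ starts above $-4u_j$. Each step during the visit raises $y$ by at least $\gamma_k$, so for large $j$ the visit lasts at most $32$ steps. Hence $y_k\ge-16u_j$ throughout round $j$, for large $j$. After the noise is switched off, $y_k$ also stays below $4u_j$.

By (18), $v_k$ is constant in the first phase. Its change over round $j$ is therefore
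$$\tfrac13(M_j-D_j)+O(u_j),\qquad M_j=-\sum\gamma_k\zeta_k,\qquad D_j=\sum\gamma_k\varphi'(y_k)\ge0,$$
where both sums run over the noisy steps of the second phase. The martingale series $\sum_jM_j$ converges almost surely, and $\sum_ju_j<\infty$. It suffices to prove $\sum_jD_j=\infty$.

**• *A lower bound for $D_j$.*** Put $W_k=-\sum_{l=4^j}^{k-1}\gamma_l\zeta_l$. Let $G_j$ be the event that
$$\big|W_k/a_j-4(k-4^j)4^{-j}\big|<\tfrac1{10}\qquad\text{for all }4^j\le k\le4^{j+1}.$$
These events are independent. The increments of $W/a_j$ have size between $2^{-j-1}$ and $2^{-j+1}$. By the invariance principle, the rescaled walks are tight, and every subsequential limit is a Brownian motion with a deterministic bi-Lipschitz time change. Such a process follows any given line from the origin to within $1/10$ with positive probability. Hence $\liminf_j\mathbb P(G_j)>0$.

On $G_j$, for large $j$, we claim that $y_k\ge a_j/2$ throughout the second phase. We argue by induction on $k$, so that the noise has been on at all earlier steps of the round. Assume $y_k\le a_j$. Let $s$ be the earliest index in the round such that $y_s,\dots,y_k\le a_j$. On these steps $\varphi'\le2^{-j}$, so
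$$y_k\ge y_s+a_j\big(2(k-s)4^{-j}-\tfrac15\big).$$
If $s=4^j$, then $k-s\ge4^j$ and $y_s\ge-16u_j$. Otherwise $y_s\ge a_j-4u_j$. The claim follows in both cases.

Suppose now that $G_j$ occurs and $D_j<a_j/2$. During the last $4^j$ steps of the round,
$$y_k\ge a_j/2+(4-\tfrac15)a_j-D_j>a_j .$$
Thus $\varphi'(y_k)\ge2^{-j}$ on these steps, which gives $D_j\ge4^j(u_j/2)2^{-j}=a_j/2$, a contradiction. So $D_j\ge\frac12a_j\mathbf 1_{G_j}$ for large $j$. These lower bounds are independent and uniformly bounded, and their expectations are not summable. Hence $\sum_jD_j=\infty$ almost surely, which proves (a).

**• *Proof of (b).*** By rescaling the objective and the noise, we may assume $\alpha_1\le1/6$. Take $\varphi(y)=y^2/2$ and $\xi_k=\zeta_k$. The players use the step sizes $(\alpha_k,2\alpha_k)$ if $y_k\ge0$, and $(2\alpha_k,\alpha_k)$ otherwise. Then
$$y_{k+1}=(1-3\alpha_k)y_k-3\alpha_k\zeta_k,\qquad v_{k+1}-v_k=\alpha_k|y_k|\pm\alpha_k\zeta_k,$$
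where the sign is $\mathcal F_k$-measurable. The martingale part of $v_k$ converges, so it suffices to show that $\sum_k\alpha_k|y_k|=\infty$ with positive probability.

Fix $k$ and put $P_j=\prod_{j<l<k}(1-3\alpha_l)^2$. Since $P_j-P_{j-1}\le6\alpha_jP_j$, for large $k$ we have
$$\mathbb Ey_k^2=\sum_{j<k}9\alpha_j^2P_j\ge\tfrac32\alpha_k(1-P_0)\ge\alpha_k .$$
As $y_k$ is a weighted sum of independent signs, $\mathbb Ey_k^4\le3(\mathbb Ey_k^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(|y_k|\ge\sqrt{\alpha_k}/2)\ge3/16$. If $\sum_k\alpha_k|y_k|$ were almost surely finite, it would be bounded on an event of probability at least $7/8$. Integrating over that event would give $\sum_k\alpha_k^{3/2}<\infty$, a contradiction. ∎

**Remark 2.** The bound on the ratios in Theorem 2 cannot be omitted, even without noise. Let three Euclidean players control $x,y\in[0,1]$ and $z\in[1,2]$, starting from $(1,1,1)$, with the convex objective
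$$f(x,y,z)=\frac{x^2}{z}+\frac{y^2}{3-z}.$$
Here $\partial_zf>0$ when $y>4x$, and $\partial_zf<0$ when $x>4y$. Repeat four phases, each with one active player:

1. Lower $x$ until $x<y/4$.
2. Lower $z$ below $1.1$.
3. Lower $y$ until $y<x/4$.
4. Raise $z$ above $1.9$.

With a small constant step size $\beta$, a phase is completed in $\lceil T/\beta\rceil$ steps, for some $T\ge1$ independent of $\beta$, and $x,y$ stay positive. The targets are open conditions, so the inactive players may use a sufficiently small positive step size. In the $m$th phase, choose $\beta$ below all earlier step sizes and with $\beta T\le4^{-m}$. Each player's sequence is then nonincreasing and non-summable, and satisfies $\sum_k\alpha^i_k/\sqrt k<\infty$. Yet $z$ oscillates forever.

## VI. Conclusion

Players who run mirror descent on a convex potential need not share their step sizes for the iterates to converge. With smooth, strongly convex mirror maps, nonincreasing step sizes of a common order suffice, once square summability is replaced by $\sum_k\alpha_k/\sqrt k<\infty$. For smooth unconstrained problems, $\sum_k\alpha_k^{3/2}<\infty$ is exactly the condition under which every well-conditioned preconditioning rule based on the past converges.

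The constant in Theorem 1 comes from a compactness argument, and we have no explicit bound for it. We do not know whether Theorem 2 extends to the entropy on the full simplex, or whether square summability suffices in the absence of noise.
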